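\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\id}{\mathrm{id}}

\title{Optimal Transport Maps onto Lower-Dimensional Manifolds\\ Exist for Almost Every Linear Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal transport (OT) map can serve as a generative model between spaces of different dimensions: one picks an embedding $Q$ and uses the cost $\frac12\|Qx-y\|^2$. The theory of such models assumes that the OT plan is unique and deterministic. Brenier's theorem does not provide this when the embedded source lies on a submanifold of positive codimension. We prove that the assumption holds for almost every linear $Q$ when the source has larger intrinsic dimension than the data. The two distributions may lie on arbitrary smooth submanifolds of dimensions $m>n$, and need only have densities on them and finite second moments. The exceptional set of matrices depends on the manifolds alone. Outside this set, every solution of the associated min-max problem agrees with the OT map almost everywhere that its output lies on the data manifold. The threshold is sharp: for all $1\le m\le n$ there is a pair of such distributions with no OT map for almost every $Q$. The proof does not use the twist condition, which can fail at every point and for every $Q$.
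\end{abstract}

\section{Introduction}

Rout, Korotin and Burnaev \cite{rout} showed that an OT map can be trained as a generator directly in the space of images. To transport a distribution $\mu$ on $\R^H$ to a distribution $\nu$ on $\R^D$, they fix an embedding $Q:\R^H\to\R^D$ and use the $Q$-embedded quadratic cost. In their experiments $Q$ is linear: an upscaling for image generation, and the identity for image restoration.

Their analysis leaves three connected questions. First, it \textbf{assumes that the OT plan is unique and deterministic}, and the authors list the existence of the map as a limitation. Second, it gives \textbf{no rule for choosing $Q$}, although naive choices work well. Third, the min-max problem may have \textbf{fake solutions}, i.e., optimal generators that are not the OT map.

The difficulty is that $Q_\#\mu$ is usually singular. Latent noise is embedded in a proper subspace, and images are commonly modeled as lying on a curved manifold. Quadratic transport from such a source can split mass even when all the data are smooth \cite{gm2000}. We show that for almost every linear $Q$, a gap between the two intrinsic dimensions prevents this, whatever the geometry of the manifolds.

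\medskip\noindent\textbf{Contributions.} Let $\mu$ and $\nu$ have finite second moments and densities on smooth submanifolds of dimensions $m$ and $n$.
\begin{enumerate}
\item If $m>n$, then for almost every matrix $Q$ the OT plan is unique and deterministic, and no fake solution takes its values in the data manifold (\S\ref{sec-main}). One null set of matrices serves all densities.
\item In the same setting, generators converge to the OT map when their duality gaps tend to zero and their outputs approach a compact part of the data manifold in mean square (\S\ref{sec-error}). The potentials need not be convex.
\item The condition $m>n$ is sharp, and the exceptional set of matrices cannot be removed (\S\ref{sec-examples}).
\end{enumerate}
For such distributions this gives a rule for choosing the embedding. Use a source with at least one more intrinsic dimension than the data, start from any matrix, and add an arbitrarily small Gaussian perturbation to its entries.

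\medskip\noindent\textbf{Notations.} A manifold is an embedded $C^\infty$ submanifold without boundary. It need not be compact or connected. We write $\vol_M$ for the volume measure of $M$, which is the counting measure in dimension zero. Tangent vectors are identified with vectors of the ambient space. Null sets of matrices refer to Lebesgue measure on $\R^{D\times H}$. The pushforward of $\mu$ by $G$ is $G_\#\mu$, the set of couplings is $\Pi(\mu,\nu)$, and the convex conjugate of $\psi$ is $\overline\psi$.

\section{Background on Optimal Transport}

\textbf{Plans and maps.} For distributions with finite second moments and $Q\in\R^{D\times H}$, consider
\begin{equation}\label{primal}
\min_{\pi\in\Pi(\mu,\nu)}\int\tfrac12\|Qx-y\|^2\,d\pi(x,y).
\end{equation}
A minimizer is an \emph{OT plan}. If it equals $[\id,G^*]_\#\mu$, it is \emph{deterministic} and $G^*$ is an \emph{OT map}. Call a set $\Gamma\subset\R^H\times\R^D$ \emph{$Q$-monotone} if
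\[
\sum_{j=1}^k\ip{Qx_j}{y_{j+1}-y_j}\le0\qquad\text{for all }(x_1,y_1),\dots,(x_k,y_k)\in\Gamma,\quad y_{k+1}=y_1 .
\]
OT plans exist, and each is concentrated on a $Q$-monotone set \cite[Theorems 4.1 and 5.10]{villani}.

\medskip\noindent\textbf{The min-max problem.} The method of \cite{rout}, see also \cite{fan}, solves
\begin{equation}\label{minmax}
\inf_\psi\sup_G\Big\{\int\big[\ip{Qx}{G(x)}-\psi(G(x))\big]d\mu(x)+\int\psi\,d\nu\Big\}.
\end{equation}
We allow any lower semicontinuous $\nu$-integrable potential $\psi:\R^D\to\R\cup\{+\infty\}$. Its \emph{slack} is
\[
s_\psi(x,y)=\overline\psi(Qx)+\psi(y)-\ip{Qx}{y}\ge0 .
\]
By Kantorovich duality, the inner and outer duality gaps of \cite[\S4.4]{rout} can be written as
\begin{equation}\label{gaps}
\epsilon_1(\psi,G)=\int s_\psi(x,G(x))\,d\mu(x),\qquad \epsilon_2(\psi)=\int s_\psi\,d\pi^*,
\end{equation}
where $\pi^*$ is any OT plan. We take \eqref{gaps} as the definition. A \emph{solution} of \eqref{minmax} is a pair $(\psi,G)$ for which both gaps vanish.

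\medskip\noindent\textbf{The twist condition.} Let $\mu$ and $\nu$ live on manifolds $M$ and $N$, and let $\mu$ have a density. If an OT plan sends a typical point $x$ to both $y_1$ and $y_2$, then
\begin{equation}\label{twist}
Q^\top(y_1-y_2)\perp T_xM .
\end{equation}
The cost is \emph{twisted at $x$} if \eqref{twist} has no solution with $y_1\ne y_2$ in $N$.

\section{Existence of Optimal Maps for Singular Distributions}

\textbf{Twisted costs.} The classical existence theorems \cite{brenier,gm1996} rest on the twist condition, as does the theory of transport between unequal dimensions in \cite{pass,cmp,mp}. In our setting a parameter count gives twist at almost every $x$, for almost every $Q$, when $m>2n$. This approach breaks down for $n<m\le2n$. For example, no linear map $\R^3\to\R^2$ is injective on a knotted curve. If $N$ is such a curve and $M$ is any surface, twist fails at every $x$ for every $Q$.

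\medskip\noindent\textbf{Flat sources.} If $M$ is an open subset of $\R^H$, then \eqref{primal} reduces to Brenier's problem from $\mu$ to $Q^\top_\#\nu$. Reductions of this kind appear in \cite{castillon,dlv}. The plan is then unique and deterministic whenever $Q^\top$ is injective on a set of full $\nu$-measure. For fixed $\nu$ and $H>n$, this holds for almost every $Q$ by the probabilistic embedding theorem of \cite{bgs}. For curved $M$ there is no such reduction, because the projection in \eqref{twist} depends on $x$, which is itself coupled to $y$.

\medskip\noindent\textbf{Curved sources.} Transport between convex hypersurfaces can be two-valued \cite{gm2000}. For every source on a submanifold of positive codimension, the conclusion of Brenier's theorem fails for some target \cite{gigli}. Criteria for uniqueness without a map are given in \cite{akm,mr}. For fixed marginals, uniqueness also holds for a generic cost in the infinite-dimensional space of smooth costs, by an argument of Ma\~n\'e \cite{mane}, see \cite[Appendix A]{mr}. That argument does not produce a map.

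\section{Optimal Maps for Almost Every Embedding}

\subsection{Existence, Uniqueness and Fake Solutions}\label{sec-main}

\begin{theorem}\label{thm-main}
Let $M\subset\R^H$ and $N\subset\R^D$ be manifolds of dimensions $m>n\ge0$. There is a null set $\mathcal E\subset\R^{D\times H}$, depending only on $M$ and $N$, such that the following holds for every $Q\notin\mathcal E$ and all probability measures $\mu\ll\vol_M$, $\nu\ll\vol_N$ with finite second moments.
\begin{enumerate}
\item[(i)] Problem \eqref{primal} has a unique OT plan, and this plan is induced by a map $G^*$.
\item[(ii)] If $(\psi,G)$ is a solution of \eqref{minmax}, then $G(x)=G^*(x)$ for $\mu$-almost every $x$ such that $G(x)\in N$.
\end{enumerate}
\end{theorem}

We prove Theorem \ref{thm-main} and its corollaries in Appendix \ref{sec-proofs}. Neither manifold is assumed to be generic, and the densities need no regularity. Part (i) extends to distributions with several components.

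\begin{corollary}\label{cor-mix}
Let $\{M_j\}$ and $\{N_k\}$ be countable families of manifolds in $\R^H$ and $\R^D$ with $\dim M_j>\dim N_k$ for all $j,k$. For almost every $Q$, part (i) holds for all probability measures $\mu=\sum_j\mu_j$ and $\nu=\sum_k\nu_k$ with finite second moments, where $\mu_j\ll\vol_{M_j}$ and $\nu_k\ll\vol_{N_k}$.
\end{corollary}

\noindent\textbf{Relation to previous works.} Part (i) is the hypothesis of Lemma 4.2 and Theorem 4.3 in \cite{rout}. We know of no published result that gives it for an arbitrary curved source in the range $n<m\le2n$. Choi, Choi and Kwon \cite{cck} exclude fake solutions when the source charges no set of codimension one in the ambient space. They give counterexamples for singular sources and propose adding noise, see also \cite{chu}. Part (ii) applies to the singular source itself.

\subsection{Why the Mass Cannot Split}

Suppose that $x$ is sent to two points $y_1(x)\ne y_2(x)$, and that this persists smoothly as $Q$ varies. Differentiating the optimality conditions in $Q$ shows that, for every linear function $a$ of $x$,
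\begin{equation}\label{idea}
a(x)\big(y_1(x)-y_2(x)\big)=\Psi_1(y_1(x))-\Psi_2(y_2(x))
\end{equation}
for some vector-valued functions $\Psi_1,\Psi_2$. The fibers of $y_1$ and $y_2$ have dimension at least $m-n$.

If $m\ge n+2$, we can differentiate \eqref{idea} in a direction that fixes both $y_2$ and $a$. This makes $a(x)$ an eigenvalue of the Jacobian of $\Psi_1$ at $y_1(x)$. Along a fiber of $y_1$ that Jacobian is fixed while $a$ varies, which is impossible.

If $m=n+1$, the fibers are curves. Choose $a$ with a level set tangent to both fibers through a point. Each family of fibers then defines a reflection, and \eqref{idea} forces the product of the two reflections to have finite order. Optimality provides one choice of $a$ for which they commute. By continuity they commute for all nearby choices, and this leads to a contradiction.

Actual OT plans have no such smoothness, either in $x$ or in $Q$. We show that splitting for a non-null set of matrices produces the smooth picture \emph{in formal power series} (Appendix \ref{sec-series}). The argument above is then carried out for these series (Appendix \ref{sec-rigid}).

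\medskip\noindent\textbf{Relation to previous works.} Differentiating with respect to the cost is in the spirit of \cite{mane}. One step of the proof is a finiteness statement for generic projections, akin to those of Mather \cite{mather}. Another is Jacobi's classical method for first-order equations with vanishing Poisson brackets. Pairs of involutions defined by two folds are a familiar tool in other problems \cite{melrose,mw}. We prove the versions that we use.

\subsection{Error Analysis}\label{sec-error}

\begin{corollary}\label{cor-gap}
Let $Q,\mu,\nu$ be as in Theorem \ref{thm-main}, and let $N_0\subset N$ be compact. If a sequence $(\psi_k,G_k)$ satisfies
\[
\epsilon_1(\psi_k,G_k)+\epsilon_2(\psi_k)+\int\operatorname{dist}(G_k(x),N_0)^2\,d\mu(x)\longrightarrow0,
\]
then $G_k\to G^*$ in $L^2(\mu)$.
\end{corollary}

\noindent\textbf{Relation to previous works.} Theorem 4.3 of \cite{rout} gives an explicit bound, assuming that the OT map exists and that the learned potential is strongly convex. Corollary \ref{cor-gap} needs neither assumption, but it gives no rate. Its extra term only asks the outputs to lie near the data manifold. That they have the correct distribution in the limit is part of the conclusion.

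\section{Examples}\label{sec-examples}

\textbf{The threshold is sharp.} Let $1\le m\le n$. Let $\mu$ be the standard Gaussian on $\R^m$, and let $\nu$ be uniform on the sphere $S^n\subset\R^{n+1}$. Then there is no OT map for any injective $Q$.

Indeed, $\bar\nu=Q^\top_\#\nu$ has a density on $\R^m$. The cost of a coupling depends only on the law of $(x,Q^\top y)$, and every coupling of $\mu$ and $\bar\nu$ arises in this way. So an OT map $G$ would make $T=Q^\top G$ the Brenier map from $\mu$ to $\bar\nu$. This map is invertible almost everywhere, so $y=G(T^{-1}(Q^\top y))$ for $\nu$-almost every $y$. But the reflection along a unit vector of $\ker Q^\top$ preserves both $\nu$ and $Q^\top y$, and it moves almost every $y$.

\medskip\noindent\textbf{Exceptional matrices exist.} Let $m>n$, and take the uniform measures on
\[
M=(0,1)^m\times\{0\},\qquad N=(0,1)^n\times\{0\}^{m-n}\times\{-1,1\}
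\]
in $\R^{m+1}$. For $Q=I$, changing the sign of the last coordinate of $y$ does not change the cost. Choosing this sign at random gives an OT plan that is not deterministic.

\medskip\noindent\textbf{Fake solutions can leave the manifold.} In the setting of Theorem \ref{thm-main}, let $M=\R^H$ with $H<D$, and let $Q$ be injective. Let $\nabla\varphi$ be the Brenier map from $\mu$ to $Q^\top_\#\nu$, and put $\psi(y)=\overline\varphi(Q^\top y)$. Then $(\psi,G^*+e)$ solves \eqref{minmax} for every $e\in\ker Q^\top$. So the condition $G(x)\in N$ in part (ii) is needed. This is the off-manifold ambiguity studied in \cite{cck,chu}.

\section{Conclusion}

For densities with finite second moments on smooth manifolds, one extra intrinsic dimension in the source yields a unique OT map for almost every linear embedding. The same condition removes the fake solutions that stay on the data manifold.

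\medskip\noindent\textbf{Limitations.} The exceptional set is not explicit, so the theorem does not certify a particular matrix such as the identity. It says nothing about null families of matrices such as rotations. The proof uses infinite smoothness of the manifolds. Tasks in which the input has no more intrinsic dimensions than the output, as one expects for colorization and inpainting, are not covered. We do not address the convergence of gradient descent-ascent.

\appendix
\section{Proofs}\label{sec-proofs}

\subsection{Proofs of Theorem \ref{thm-main} and Its Corollaries}

Let $M\subset\R^H$ and $N_1,N_2\subset\R^D$ be manifolds of dimensions $m>n_1\ge n_2$. A \emph{splitting} for $Q$ is a nonzero finite Borel measure $\lambda$ on triples $(x,y_1,y_2)\in M\times N_1\times N_2$ with three properties:
\begin{itemize}
\item the marginals of $x$ and $y_1$ are absolutely continuous with respect to $\vol_M$ and $\vol_{N_1}$;
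\item $y_1\ne y_2$ almost everywhere;
\item one $Q$-monotone set contains both $(x,y_1)$ and $(x,y_2)$ for almost every triple.
\end{itemize}
Nothing is assumed about the marginal of $y_2$.

\begin{proposition}\label{prop}
For fixed $M,N_1,N_2$, the set of matrices $Q$ that admit a splitting is null.
\end{proposition}

This is the combination of Lemmas \ref{lem-series} and \ref{lem-rigid} below. We first deduce the main results. We use that, for pairs of finite slack and with $y_{k+1}=y_1$,
\begin{equation}\label{cycle}
\sum_{j=1}^k\ip{Qx_j}{y_{j+1}-y_j}=\sum_{j=1}^k\big[s_\psi(x_j,y_j)-s_\psi(x_j,y_{j+1})\big]\le\sum_{j=1}^k s_\psi(x_j,y_j).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Let $\mathcal E$ be the null set of Proposition \ref{prop} for $N_1=N_2=N$. Disintegrate an OT plan as $\mu(dx)\pi_x(dy)$. If it is not deterministic, then the restriction of
\begin{equation}\label{triple}
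\mu(dx)\,\pi_x(dy_1)\,\pi_x(dy_2)
\end{equation}
to $\{y_1\ne y_2\}$ is a splitting. So all OT plans are deterministic. The average of two OT plans is optimal, hence deterministic, so the two coincide. This proves (i).

For (ii), the zero set of $s_\psi$ is $Q$-monotone by \eqref{cycle}. It contains $(x,G^*(x))$ and $(x,G(x))$ for $\mu$-almost every $x$. The restriction of $[\id,G^*,G]_\#\mu$ to $\{y_2\in N,\ y_2\ne y_1\}$ must therefore vanish, since otherwise it is a splitting.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-mix}]
Discard the null sets of all triples $(M_j,N_k,N_l)$ with $\dim N_k\ge\dim N_l$. Suppose that an OT plan is not deterministic. Restrict \eqref{triple} to $\{y_1\ne y_2\}$ and multiply it by $\frac{d\mu_j}{d\mu}(x)\frac{d\nu_k}{d\nu}(y_1)\frac{d\nu_l}{d\nu}(y_2)$. For some $j,k,l$ the result is nonzero. After exchanging $y_1$ and $y_2$ if necessary, it is a splitting, which is a contradiction. Uniqueness follows by averaging.
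\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-gap}]
The measures $[\id,G^*,G_k]_\#\mu$ are tight. Let $\lambda$ be the weak limit of a subsequence. Its $(x,y_1)$-marginal is the OT plan, and $y_2\in N_0$ almost everywhere. Along the subsequence,
\[
\pi_k=\tfrac12[\id,G^*]_\#\mu+\tfrac12[\id,G_k]_\#\mu
\]
converges to the average $\pi$ of the $(x,y_1)$- and $(x,y_2)$-marginals of $\lambda$. Also $\int s_{\psi_k}d\pi_k\to0$.

Every open set that meets $\operatorname{supp}\pi$ has $\pi_k$-measure bounded below for large $k$. It therefore contains points $(x_k,y_k)$ with $s_{\psi_k}(x_k,y_k)\to0$. By \eqref{cycle}, $\operatorname{supp}\pi$ is $Q$-monotone. Since $Q$ admits no splitting, $y_1=y_2$ holds $\lambda$-almost everywhere. Thus $G_k\to G^*$ in measure. Finally, $\|G_k\|\le\operatorname{dist}(G_k,N_0)+\max_{N_0}\|y\|$, so the functions $\|G_k\|^2$ are uniformly integrable.
\end{proof}

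\subsection{From Splittings to Power Series}\label{sec-series}

We use Sard's theorem and two standard facts about a locally semiconvex function $f$ on an open subset of $\R^d$.
\begin{itemize}
\item \emph{Alexandrov's theorem} \cite[Theorem 14.25]{villani}. At almost every $t$, the function $f$ has a second-order Taylor expansion with a symmetric Hessian $S$. Moreover, $\nabla f(t')=\nabla f(t)+S(t'-t)+o(\|t'-t\|)$ along points of differentiability.
\item \emph{Minty's parametrization} \cite{aa}. The graph of the subdifferential of $f$ is covered by countably many Lipschitz images of $\R^d$.
\end{itemize}
Rings of formal power series are integral domains. Factoring the characteristic polynomial over $\mathbb C$ therefore gives the following rule.
\begin{quote}
\textbf{Eigenvalue rule.} If $A$ is a constant matrix and $f$ is a formal power series with $\det(A-fI)=0$, then $f$ is constant.
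\end{quote}
In the next lemma, $t$ denotes coordinates on $M$ centered at a point $x_0$, and $x=x(t)$. Formal objects are real power series in $(Q-Q_0,t)$, and smooth functions are replaced by their Taylor series. The value \emph{at the origin} is the constant term. For a formal object, $d$ is the differential in $t$.

\begin{lemma}\label{lem-series}
Suppose that the set of matrices admitting a splitting is not null. Then there are $Q_0$, $x_0$, a formal function $U$ and formal maps $y_i$ into $N_i$, $i=1,2$, with the following properties. Put
\[
\Delta=y_1-y_2,\qquad g_i(v,w)=\ip{Qv}{dy_i(w)},\qquad
K_i=\{v\in T_xM:\ dy_i(v)=0,\ Qv\perp T_{y_i}N_i\}.
\]
\begin{enumerate}
\item[(a)] $dU(v)=\ip{Qv}{y_1}=\ip{Qv}{y_2}$ for all $v$ tangent to $M$. The forms $g_i$ are symmetric, and $\Delta\ne0$ at the origin.
\item[(b)] At the origin, $g_1$ and $g_2$ are positive semidefinite, and $g_1$ has rank $n_1$.
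\item[(c)] $K_i$ has a basis of $k_i\ge m-n_i$ formal vector fields, whose constant terms form a basis of $K_i$ at the origin. Moreover, $K_1=\ker dy_1=\ker g_1$, both formally and at the origin.
\item[(d)] If $g_2(K_1,\cdot)=0$ at the origin, then $g_2(K_1,\cdot)=0$ formally.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: potentials and negligible sets.} For each $Q$ that admits a splitting, choose one and call it $\lambda_Q$. Put $\lambda_Q=0$ for the other matrices. By restriction, we may assume that the associated $Q$-monotone set $\Gamma$ lies in $\{\|x\|<R,\ \|y\|<R\}$ for some $R=R(Q)$.

Rockafellar's construction \cite[Theorem 24.8]{rock} gives a convex function $u$ with $Q^\top y\in\partial u(x)$ on $\Gamma$. It is finite on $\R^H$ because the slopes are bounded. Put $\psi(y)=\max_{\|x\|\le R}\{\ip{Qx}{y}-u(x)\}$. Then $\psi$ is finite and convex, and
\begin{equation}\label{contact}
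u(x)+\psi(y)-\ip{Qx}{y}\ge0\quad\text{for }\|x\|<R,\qquad\text{with equality on }\Gamma .
\end{equation}
In charts, $u|_M$ and $\psi|_{N_1}$ are locally semiconvex.

Call a subset $E$ of $\Omega=\R^{D\times H}\times M\times N_1\times N_2$ \emph{negligible} if its section at $Q$ is $\lambda_Q$-null for almost every $Q$. This needs no measurability in $Q$. Countable unions of negligible sets are negligible, and $\Omega$ is not negligible. By Fubini's theorem, a set is negligible if its projection to $(Q,x)$ or to $(Q,y_1)$ is null. For the rest of this proof, ``almost every point'' of a subset of $\Omega$ means outside a negligible set.

\medskip\noindent\textbf{Step 2: a smallest manifold.} Let $Z\subset\Omega$ be a non-negligible submanifold of the smallest possible dimension. Call a smooth function on $Z$ \emph{flat} at a point if its Taylor series there is zero. Then
\begin{equation}\label{flat}
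\text{every smooth function on $Z$ is flat at almost every point of its zero set.}
\end{equation}
Indeed, in a chart, each zero of finite order of $f$ lies in one of the countably many hypersurfaces $\{\partial^\gamma f=0,\ \nabla\partial^\gamma f\ne0\}$. These are negligible by minimality. Applying \eqref{flat} to minors, we see that a smooth matrix function has \emph{stable rank} at almost every point. By this we mean that all minors of order greater than the rank at that point are flat there.

Replace $Z$ by a non-negligible open subset that lies in one chart of $Z$ and in one product of charts of $M,N_1,N_2$. Call the latter coordinates $t,\theta_1,\theta_2$, and set
\[
b_i=\ip{Qx(t)}{y_i(\theta_i)},\quad p_i=\partial_tb_i,\quad q_i=\partial_{\theta_i}b_i,\quad C_i=\partial_t\partial_{\theta_i}b_i\in\R^{m\times n_i},\quad B=\partial_t^2(b_1-b_2).
\]
Consider the maps $\iota_i=(Q,t,p_i)$ and $\kappa_i=(Q,\theta_i,q_i)$ on $Z$. Almost every point of $Z$ has the following properties.
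\begin{enumerate}
\item[(Z1)] The projections of $Z$ to $(Q,t)$ and to $(Q,\theta_1)$ are submersions there.
\item[(Z2)] Both pairs $(x,y_i)$ lie in $\Gamma$, and $y_1\ne y_2$. Alexandrov's expansions hold for $u|_M$ at $t$ and for $\psi|_{N_1}$ at $\theta_1$. In particular, $p_1=p_2=\nabla_tu$.
\item[(Z3)] The function $p_1-p_2$ is flat. The matrices $d\iota_i$, $d\kappa_i$, $C_1$ and $[\,C_1\ \ B\,]$ have stable rank.
\end{enumerate}
Here (Z1) follows from Sard's theorem, (Z2) from absolute continuity and \eqref{contact}, and (Z3) from \eqref{flat}.

\medskip\noindent\textbf{Step 3: $\iota_1$ is an immersion at every such point.} Let $\zeta\in\ker d\iota_1=\ker d\iota_2$, and fix $i\in\{1,2\}$. Take a maximal set of components of $\iota_i$ with independent differentials, and complete it to coordinates on $Z$. By stable rank, the Taylor series of $\iota_i$ does not involve the added coordinates. Let $z(s)$ be the straight line in these coordinates with initial velocity $\zeta$. Both $\iota_i$ and $d\iota_i$ are constant along it as series in $s$.

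Fix $\beta\in\R^D$, and choose $e_1,\dots,e_m\in\R^H$ with $\ip{e_j}{\partial x/\partial t^k}=\delta_{jk}$. By (Z1) there are tangent vectors $\zeta_j$ with $dQ(\zeta_j)=\beta e_j^\top$ and $dt(\zeta_j)=0$. Extend them along $z(s)$ with constant coefficients. These two equalities persist, and the matrix $A$ with columns $dp_i(\zeta_j)$ is constant. The chain rule gives
\[
A-\ip{\beta}{y_i(s)}I_m=C_i(s)\,\Theta(s),
\]
where $\Theta$ has columns $d\theta_i(\zeta_j)$. Since $n_i<m$, the right side has zero determinant. By the eigenvalue rule, $\ip{\beta}{y_i(s)}$ is constant. This holds for all $\beta$ and both $i$, so $\zeta=0$.

\medskip\noindent\textbf{Step 4: $C_1$ has rank $n_1$ at almost every point.} Consider a point with (Z1)--(Z3) at which the rank is smaller. Let $\zeta\in\ker d\kappa_1$, and repeat Step 3 with the roles of $x$ and $y_1$ exchanged. That is, use $\kappa_1$ in place of $\iota_i$, and vectors $\zeta_j$ with $dQ(\zeta_j)=e_j\alpha^\top$ and $d\theta_1(\zeta_j)=0$. Here $\alpha\in\R^H$, and the $e_j\in\R^D$ are dual to the coordinate frame of $N_1$. We obtain
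\[
A-\ip{\alpha}{x(s)}I_{n_1}=C_1(s)^\top\Theta(s)
\]
with $A$ constant. All minors of $C_1$ of order $n_1$ are flat, so the right side has zero determinant by the Cauchy--Binet formula. The eigenvalue rule gives $dt(\zeta)=0$. Since $p_1$ depends only on $(Q,t,\theta_1)$, we get $\zeta\in\ker d\iota_1=\{0\}$.

So $\kappa_1$ is an immersion at all these points. They are covered by countably many open subsets of $Z$ on which $x$ is a smooth function of $(Q,\theta_1,q_1)$. For fixed $Q$, inequality \eqref{contact} places $(\theta_1,q_1)$ in the graph of the subdifferential of $\psi|_{N_1}$. By Minty's parametrization, the corresponding points $x$ form a set of Hausdorff dimension at most $n_1<m$. Hence the points in question form a negligible set.

\medskip\noindent\textbf{Step 5: the formal potential.} Write $p=p_1$. By (Z1) and Step 3, we may shrink $Z$ to a non-negligible open subset and renumber the coordinates $t^j$ so that the following holds for some $r$. With $p''=(p^{r+1},\dots,p^m)$, the functions $(Q,t,p'')$ are coordinates on $Z$, and $\iota_1(Z)$ is given by
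\[
F_j(Q,t,p):=p^j-h_j(Q,t,p'')=0,\qquad j=1,\dots,r,
\]
with smooth $h_j$. For fixed $Q$, consider the set of $t$ at which all $F_j(Q,t,\nabla_tu)$ are defined and vanish. At a density point of this set where Alexandrov's expansion holds with Hessian $S$, differentiation gives
\begin{equation}\label{hess}
\partial_tF_j+S\,\partial_pF_j=0 .
\end{equation}
So \eqref{hess} holds at almost every point of $Z$. Since $S$ is symmetric, the Poisson brackets
\[
\{F_j,F_k\}=\partial_tF_j\cdot\partial_pF_k-\partial_tF_k\cdot\partial_pF_j
\]
vanish there. They depend only on $(Q,t,p'')$, and by \eqref{flat} they are flat at almost every point.

Fix a point of $Z$ with all the properties established so far, and take it as the origin. We construct a formal $U$ for which all the series $f_j=F_j(Q,t,\partial_tU)$ vanish. Put $t''=(t^{r+1},\dots,t^m)$, and let $\Sigma_k$ be the slice $t^{k+1}=\dots=t^r=0$, for $0\le k\le r$. On $\Sigma_0$, let $U$ be the quadratic polynomial in $t''$ whose gradient and Hessian at zero are the corresponding blocks of $p$ and $S$. Given $U$ on $\Sigma_{k-1}$, extend it to $\Sigma_k$ by solving $\partial_{t^k}U=h_k(Q,t,\partial_{t''}U)$ recursively in powers of $t^k$. Then $f_k=0$ on $\Sigma_k$.

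By the symmetry of $\partial_t^2U$, for $j<k$ we have on $\Sigma_k$
\[
\partial_tf_j\cdot\partial_pF_k-\partial_tf_k\cdot\partial_pF_j=\{F_j,F_k\}=0 .
\]
Only derivatives in $t^j,t^k,t''$ occur here. The identity reduces to $\partial_{t^k}f_j=\partial_{p''}h_k\cdot\partial_{t''}f_j$. By induction $f_j=0$ on $\Sigma_{k-1}$, and so $f_j=0$ on $\Sigma_k$. The case $k=r$ gives the required $U$.

At the origin, $\partial_t^2U=S$. Indeed, both matrices are symmetric and satisfy \eqref{hess}. Their difference annihilates the vectors $\partial_pF_j$ and has zero $t''t''$-block. These vectors and the $t''$-directions span $\R^m$, so the difference is zero.

\medskip\noindent\textbf{Step 6: properties (a)--(d).} Substituting $p''=\partial_{t''}U$ defines a formal map $\sigma:(Q,t)\to Z$, and hence formal maps $y_1,y_2$. Since $p_1-p_2$ is flat, $\partial_tU=p_1=p_2$ along $\sigma$. Differentiating in $t$ gives
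\begin{equation}\label{gi}
g_i=C_i\,\partial_t\theta_i=\partial_t^2U-\partial_t^2b_i,\qquad g_2-g_1=B .
\end{equation}
This proves (a).

At the origin, $g_i=S-\partial_t^2b_i$ is positive semidefinite by \eqref{contact}. For $i=1$, the full Hessian of \eqref{contact} in $(t,\theta_1)$ exists and is positive semidefinite. Its upper blocks are $g_1$ and $-C_1$. Therefore $\ker g_1\subset\ker C_1^\top$, and $g_1$ has rank at least $n_1$ by Step 4. By \eqref{gi}, the rank is exactly $n_1$. This proves (b).

For (c), we do the same linear algebra twice: over $\R$ at the origin, and along $\sigma$ over the fraction field of the ring of series. Let $W$ be the space of tangent vectors of $Z$ with $dQ=0$. Through $(dt,dp)$ it is a subspace of the symplectic space of dimension $2m$. It contains the Lagrangian subspace $\Lambda=\{(v,\partial_t^2U\,v)\}$. Since $db_i=p\cdot dt+q_i\cdot d\theta_i$ at fixed $Q$, we have
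\[
dp\wedge dt=d\theta_i\wedge dq_i\qquad\text{on }W .
\]
A vector in $\ker d\kappa_i$ is thus symplectically orthogonal to $\Lambda$, so it belongs to $\Lambda$. Consequently $dt$ identifies $\ker d\kappa_i$ with $K_i$. By stable rank, $K_i$ has the same dimension $k_i$ over both fields, and Cramer's rule gives the basis in (c).

The image of $\Lambda$ under $(d\theta_i,dq_i)$ is isotropic in a symplectic space of dimension $2n_i$. Hence $m-k_i\le n_i$. The kernels of $dy_1$, $g_1$ and $C_1^\top$ contain $K_1$ and have dimension $m-n_1$, so they all equal $K_1$. This proves (c).

Finally, by \eqref{gi}, $g_2(K_1,\cdot)=0$ if and only if $B$ vanishes on $\ker C_1^\top$. This means that $[\,C_1\ \ B\,]$ has rank $n_1$. Stable rank gives (d).
\end{proof}

\subsection{The Power Series Cannot Exist}\label{sec-rigid}

\begin{lemma}\label{lem-rigid}
If $m>n_1\ge n_2$, no formal series satisfy (a)--(d) of Lemma \ref{lem-series}.
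\end{lemma}

\begin{proof}
Suppose that they do. A dot denotes the derivative at $Q_0$ in a direction $\dot Q$, with $t$ fixed. Unless $Q$ is displayed, all series are restricted to $Q=Q_0$.

\medskip\noindent\textbf{Step 1: the basic identity.} Differentiating (a) gives
\begin{equation}\label{dot}
d\dot U(v)=\ip{\dot Qv}{y_i}+\ip{Q_0v}{\dot y_i},\qquad i=1,2,
\end{equation}
where $\dot y_i$ is tangent to $N_i$. The series $\ip{\dot Qx}{y_i}-\dot U$ therefore has differential
\[
v\mapsto\ip{\dot Qx}{dy_i(v)}-\ip{Q_0v}{\dot y_i},
\]
which vanishes on $K_i$. Fix $\alpha\in\R^H$ and put $a=\ip{\alpha}{x}$. Take $\dot Q=e\alpha^\top$, with $e$ running through the standard basis of $\R^D$. We obtain $\R^D$-valued series $\Psi_1,\Psi_2$, depending on $\alpha$, such that
\begin{equation}\label{basic}
a\,\Delta=\Psi_1-\Psi_2,\qquad d\Psi_i=0\ \text{ on }K_i .
\end{equation}
If $v\in K_1\cap K_2$ at the origin, then \eqref{basic} gives $\ip{\alpha}{v}\Delta=0$ for every $\alpha$. Hence
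\begin{equation}\label{trans}
K_1\cap K_2=\{0\}
\end{equation}
at the origin, and by (c) also formally. This is already a contradiction if $n_1=0$, so let $n=n_1\ge1$.

Choose a linear map $L:\R^D\to\R^n$ that is injective on $T_{y_1(0)}N_1$, and put $w_1=Ly_1$. The components of $w_1$ are part of a formal coordinate system, and $\ker dw_1=K_1$. So $L\Psi_1=\phi_1(w_1)$ for a formal map $\phi_1$. Denote Jacobian matrices by primes, and put
\[
P_1=\det\big(\phi_1'(w_1)-aI\big).
\]
On the fiber of $w_1$ through the origin, the matrix $\phi_1'(w_1)$ is constant. By the eigenvalue rule,
\begin{equation}\label{nonzero}
P_1\ne0\quad\text{whenever $a$ is not constant on this fiber.}
\end{equation}

\medskip\noindent\textbf{Step 2: the case $k_2\ge2$.} Choose $\alpha$ not orthogonal to $K_1$ at the origin, so that $P_1\ne0$. Since $k_2\ge2$, there is a nonzero formal vector field $V$ in $K_2$ with $Va=0$. Applying $V$ and $L$ to \eqref{basic} gives $(\phi_1'(w_1)-aI)Vw_1=0$. Thus $Vw_1=0$ and $V\in K_1$, contrary to \eqref{trans}.

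We are left with $k_2=1$. By (c), this forces $n_1=n_2=n=m-1$. Let $X_i$ generate $K_i$, and let $v_i$ be its value at the origin. By \eqref{trans}, $v_1$ and $v_2$ are linearly independent.

\medskip\noindent\textbf{Step 3: strict positivity.} We claim that, at the origin,
\begin{equation}\label{positive}
g_1(v_2,v_2)>0,\qquad g_2(v_1,v_1)>0 .
\end{equation}
The first inequality holds because $g_1$ is positive semidefinite with kernel $K_1$. Suppose that the second fails. By (b), $g_2(v_1,\cdot)=0$, and by (d), $g_2(X_1,\cdot)=0$ formally.

Let $x(Q,s)$ be the formal integral curve through $x_0$ of a generator of $K_2$, with $Q$ as a parameter. The value of $y_2$ along this curve does not depend on $s$. Differentiating in $Q$ gives, along the curve,
\[
\dot y_2(s)+dy_2(\dot x(s))=\dot y_2(0).
\]
Let $v(s)\in\R^H$ be the value of $X_1$ along the curve. Then $Q_0v(s)$ is orthogonal to $\dot y_1(s)$, by the definition of $K_1$. It is also orthogonal to the image of $dy_2$, because $g_2(X_1,\cdot)=0$. Subtracting the two equations \eqref{dot}, we get
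\[
\ip{\dot Qv(s)}{\Delta(s)}=\ip{Q_0v(s)}{\dot y_2(s)}=\ip{Q_0v(s)}{\dot y_2(0)}.
\]
Fix $\beta\in\R^D$ and take $\dot Q=\beta e^\top$, with $e$ running through the standard basis of $\R^H$. The last identity becomes $\ip{\beta}{\Delta(s)}v(s)=A_\beta v(s)$ for a constant matrix $A_\beta$. Since $v(0)\ne0$, the eigenvalue rule shows that $\Delta(s)$ is constant. Hence $dy_1(v_2)=0$, contrary to \eqref{trans}. This proves \eqref{positive}.

\medskip\noindent\textbf{Step 4: two reflections.} Straighten the formal vector field $X_2$. This gives $n$ series $w_2$, with independent differentials at the origin, such that $K_2=\ker dw_2$. Then $Ly_2=f(w_2)$ and $L\Psi_2=\phi_2(w_2)$ for formal maps $f,\phi_2$. Differentiating \eqref{basic} gives
\[
\big(\phi_1'(w_1)-aI\big)dw_1-\big(\phi_2'(w_2)-af'(w_2)\big)dw_2=L\Delta\,da .
\]
The two vectors of one-forms on the left agree modulo $da$. So the wedge products of their components with $da$ are equal. Put $P_2=\det(\phi_2'(w_2)-af'(w_2))$. Normalize $X_i$ by requiring $dw_i^1\wedge\dots\wedge dw_i^n\wedge dF=(X_iF)\,dt^1\wedge\dots\wedge dt^m$ for all series $F$. We obtain
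\begin{equation}\label{J}
J:=P_1\,X_1a=P_2\,X_2a,\qquad\text{where $P_i$ is a series in $(w_i,a)$.}
\end{equation}

Let $\xi=Q_0^\top\Delta(0)$. By (a), the function $\ip{\xi}{x}$ has a critical point at the origin. Differentiating (a) in $t$ shows that its Hessian there is $g_2-g_1$. Since $g_i(v_i,\cdot)=0$, the $2\times2$ matrix $\big(X_jX_i\ip{\xi}{x}\big)$ is diagonal at the origin. By \eqref{positive}, it is invertible.

Fix $\chi\in\R^H$ orthogonal to $v_1$ and $v_2$, and take $\alpha=\xi+\varepsilon\chi$. Then $X_1a=X_2a=0$ at the origin. Let $\ell_i$ be the differential of $X_ia$ there. For $\varepsilon$ in a small interval around zero, the matrix $(\ell_i(v_j))$ is invertible with nonzero diagonal. In particular, $\ell_1$ and $\ell_2$ are independent, and $J\ne0$ by \eqref{nonzero}. Let $J_0$ be the lowest nonzero homogeneous part of $J$. It is a polynomial on $T_{x_0}M$ that does not depend on the choice of coordinates.

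Fix $i$. Since $\ell_i(v_i)\ne0$, the formal Morse lemma with parameters gives coordinates $(w_i,s)$ in which $a=a_0(w_i)\pm s^2$. In these coordinates $P_i$ is even in $s$, and $X_ia$ is an invertible series times $s$. By \eqref{J}, $J_0$ is odd in $s$. In other words,
\[
J_0\circ\rho_i=-J_0,\qquad \rho_i(v)=v-2\frac{\ell_i(v)}{\ell_i(v_i)}\,v_i,\qquad i=1,2 .
\]

\medskip\noindent\textbf{Step 5: the reflections commute.} The reflections act by composition on the plane spanned by $\ell_1,\ell_2$. Put $c_1=2\ell_2(v_1)/\ell_1(v_1)$ and $c_2=2\ell_1(v_2)/\ell_2(v_2)$. In the basis $\ell_1,\ell_2$, the two actions and their product are
\[
R_1=\begin{pmatrix}-1&-c_1\\0&1\end{pmatrix},\qquad
R_2=\begin{pmatrix}1&0\\-c_2&-1\end{pmatrix},\qquad
R_1R_2=\begin{pmatrix}c_1c_2-1&c_1\\-c_2&-1\end{pmatrix}.
\]
Let $\mathcal F$ be the set of lines in this plane that are spanned by a linear factor of $J_0$. It is finite and invariant under $R_1$ and $R_2$. It contains the lines of $\ell_1$ and $\ell_2$, because $J_0$ vanishes on the mirror of each $\rho_i$.

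If $(c_1,c_2)\ne(0,0)$, then $R_1\ell_2$ or $R_2\ell_1$ spans a third line of $\mathcal F$. Some positive power of $R_1R_2$ then fixes three lines, so it is scalar. As $\det R_1R_2=1$, the product has finite order. If $c_1=c_2=0$, the product is $-I$ and again has finite order.

The trace of $R_1R_2$ therefore lies in the countable set $2\cos(2\pi\mathbb Q)$. It is continuous in $\varepsilon$ and equals $-2$ at $\varepsilon=0$, so it equals $-2$ throughout the interval. A $2\times2$ matrix of finite order with determinant $1$ and trace $-2$ is $-I$. Thus $c_1=c_2=0$ for all small $\varepsilon$. This says that $\chi$ is orthogonal to $X_1X_2x$ and $X_2X_1x$ at the origin. Since $\chi\perp v_1,v_2$ was arbitrary,
\begin{equation}\label{bracket}
[X_1,X_2]\in\operatorname{span}(v_1,v_2)\quad\text{at the origin.}
\end{equation}

\medskip\noindent\textbf{Step 6: the contradiction.} Now choose $\alpha$ with $\ip{\alpha}{v_1}=1$ and $\ip{\alpha}{v_2}=0$. Put $\Phi_i=\Psi_i-a(0)y_i$. By \eqref{basic},
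\[
F:=(a-a(0))\Delta=\Phi_1-\Phi_2,\qquad X_1\Phi_1=X_2\Phi_2=0 .
\]
Hence $X_2F=X_2\Phi_1$ and $X_1X_2F=[X_1,X_2]\Phi_1$. At the origin $X_2F=0$, so $d\Phi_1$ vanishes on both $v_1$ and $v_2$. By \eqref{bracket}, $X_1X_2F=0$ at the origin. The Leibniz rule turns this into
\[
(X_1X_2a)\,\Delta+dy_1(v_2)=0 .
\]
Take the inner product with $Q_0v_2$. By (a), $\ip{Q_0v_2}{\Delta}=0$. We conclude that $g_1(v_2,v_2)=0$, which contradicts \eqref{positive}.
\end{proof}

\end{document}
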